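# Dimension-Free Multiplier Rules for εe-Pareto Solutions of Lipschitz Vector Problems on Superreflexive Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove a quantitative multiplier rule for $\varepsilon e$-Pareto solutions of $L$-Lipschitz vector problems over closed subsets of a superreflexive space of convexity type $p$. The image space is any Banach space ordered by a closed convex cone, possibly with empty interior. For $0<\gamma\le L$, a weighted sum of $O((L/\gamma)^p)$ criteria is stationary, with residual $\varepsilon/\lambda+\gamma$, at a point within distance $\lambda$ of the solution. Stationarity holds on a whole ball, whose radius is $\exp(-O((L/\gamma)^p))$ times the optimality gap at that point divided by $L$. These bounds do not depend on the image space, the cone, the number of criteria or the dimension. The exponent $p$ is optimal in both bounds for the decision spaces $\ell_q$ and $L_q$, $1<q<\infty$, and a uniform radius exists only for superreflexive decision spaces. For $m$ objectives on Euclidean $\mathbb R^d$ we give two-sided estimates of the best radius.

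**Keywords** vector optimization · approximate Pareto solutions · nonsolid ordering cones · sparse multipliers · uniform convexity · embeddings of trees

**Mathematics Subject Classification** 90C29 · 49J52 · 90C34 · 46B85

## 1 Introduction

A multiplier rule replaces a vector optimization problem by a weighted sum of its criteria. Without convexity this replacement is only local and approximate. This paper determines how local it has to be, and how many criteria the sum needs.

Let $\Omega$ be a closed subset of a Banach space $X$. Let $Z$ be a Banach space ordered by a closed convex cone $\Theta$, and let $f:\Omega\to Z$. Given $\varepsilon>0$ and a unit vector $e\in Z$, a point $\bar x\in\Omega$ is *$\varepsilon e$-optimal* if
$$f(\Omega)\cap\big(f(\bar x)-\varepsilon e-\Theta\big)=\emptyset. \tag{1.1}$$
Durea, Dutta and Tammer [6] used this notion to obtain multipliers when $\Theta$ has empty interior, as the natural cones of $c_0$, $\ell_1$ and $L_1$ do. Bao and Pattanaik [4] followed the dual-space approach of [3] and also allowed nonconvex ordering sets. For Asplund spaces $X$ and $Z$, strictly Lipschitzian $f$ and $\lambda>\varepsilon$, they found a point $\bar y$ with $\|\bar y-\bar x\|\le\lambda$ and a unit multiplier $z^*$ such that
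$$0\in\partial\langle z^*,f\rangle(\bar y)+N(\bar y;\Omega)+\frac{\varepsilon}{\lambda-\varepsilon}\,\mathbb B^*. \tag{1.2}$$
Related rules for multifunctions are due to Zheng and Ng [20]. Mordukhovich and Nghia [15,16] and Pérez-Aros [17] treated infinitely many criteria through subdifferentials of suprema. Their general estimates involve weak$^*$ neighborhoods or closures.

As far as we know, these results leave two questions open.

The first concerns scale. Inclusion (1.2) is infinitesimal. It can be produced at any point by making $f$ constant on a tiny ball, so it does not say on what neighborhood the weighted sum is nearly minimized. Proofs that smooth a distance function in $Z$ give a neighborhood that depends on $Z$. For $m$ criteria with the maximum norm, this neighborhood shrinks to a point as $m\to\infty$.

The second concerns the number of criteria entering $z^*$. For *linear* criteria, the approximate Carathéodory theorem of Maurey [19] gives a bound independent of the dimension; see also [1,10]. One cannot simply apply it to subgradients of nonsmooth nonconvex criteria, since a sum of subgradients need not be a subgradient of the sum.

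Our main goal is to answer both questions for $L$-Lipschitz objectives and convex ordering cones. Suppose that $X$ has convexity type $p$; Hilbert spaces have $p=2$. For $0<\gamma\le L$, Theorem 10 gives a point $\bar y$ within distance $\lambda$ of $\bar x$ and a unit positive multiplier $z^*$, built from $N=O((L/\gamma)^p)$ criteria, such that
$$\langle z^*,f(x)-f(\bar y)\rangle\ge-\Big(\frac{\varepsilon}{\lambda}+\gamma\Big)\|x-\bar y\|
\quad\text{if }x\in\Omega,\ \ \|x-\bar y\|\le 5^{-N}\frac{G(\bar y)}{L}. \tag{1.3}$$
Here $G(\bar y)>0$ is the distance from $f(\bar y)$ to $f(\bar x)-\varepsilon e-\Theta$. The Banach space $Z$ is arbitrary, so the non-Asplund spaces $\ell_1$ and $L_1$ are included. Unlike [4], we require $\Theta$ to be convex and $X$ to be superreflexive.

The exponentially small radius and the restriction on $X$ are both unavoidable. A radius independent of the number of objectives exists for all $\gamma$ if and only if $X$ is superreflexive. In $\ell_q$ and $L_q$, $1<q<\infty$, the logarithm of the reciprocal of the best such radius has order $\gamma^{-\max\{2,q\}}$ (Theorem 15).

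The key step is a Helly-type theorem for descent (Theorem 8). If every $N$ criteria can be decreased together at a small scale, then all criteria can be decreased together at a scale $2^N$ times larger, with a loss of $O(N^{-1/p})$ in the rate. Its proof borrows the idea of exploiting forks at successive dyadic scales from the work of Matoušek [13] and Kloeckner [12] on tree embeddings. The lower bounds use the embeddings of Bourgain [5] and Matoušek [13].

Section 2 contains definitions and the known results we use. Section 3 proves the multiplier rule. Section 4 gives refined bounds in finite dimensions and proves sharpness.

## 2 Preliminaries

All spaces are real. We write $B(x,r)$ for a closed ball, $\mathbb B^*$ for a dual unit ball, and $a^+=\max\{a,0\}$. The limiting subdifferential $\partial$ and normal cone $N(\cdot\,;\Omega)$ are those of [14]. The positive dual cone is
$$\Theta^+=\{z^*\in Z^*\mid\langle z^*,\theta\rangle\ge0\ \text{ for all }\theta\in\Theta\}.$$

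**Definition 1 (optimality gap).** For an $\varepsilon e$-optimal point $\bar x$, put
$$w(x)=f(x)-f(\bar x)+\varepsilon e,\qquad G(x)=\operatorname{dist}(w(x);-\Theta).$$
By (1.1), $G>0$ on $\Omega$. Also $G(\bar x)\le\varepsilon$.

**Definition 2 (stationarity at a scale).** A function $h:\Omega\to\mathbb R$ is *$(\alpha,r)$-stationary* at $y\in\Omega$ if
$$h(x)\ge h(y)-\alpha\|x-y\|\quad\text{for all }x\in\Omega\cap B(y,r).$$

**Definition 3 (systems of criteria).** A set $\mathcal A\subset\Theta^+\cap\mathbb B^*$ is a *system of criteria* if
$$\operatorname{dist}(z;-\Theta)=\sup_{a^*\in\mathcal A}\langle a^*,z\rangle\quad\text{for all }z\notin-\Theta.$$

By convex separation, $\Theta^+\cap\mathbb B^*$ is always such a system. For the natural cones of $c_0$, $\ell_\infty$ and $C[0,1]$ one can take the point evaluations. For that of $L_1$ one can take the indicator functions.

**Definition 4 (convexity type).** Let $p\ge2$ and $K\ge1$. The space $X$ has *convexity type $p$ with constant $K$* if it carries a norm $|\cdot|\le\|\cdot\|$ such that
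$$\Big|\frac{u+v}{2}\Big|^p+K^{-p}\Big\|\frac{u-v}{2}\Big\|^p\le\frac{|u|^p+|v|^p}{2}\quad\text{for all }u,v\in X. \tag{2.1}$$

Let $T_n$ be the complete binary tree of depth $n$, with root $o$ and path metric $d_T$. It *embeds into $X$ with distortion at most $\Delta$* if there is $J:T_n\to X$ with
$$d_T(u,v)\le\|Ju-Jv\|\le\Delta\,d_T(u,v)\quad\text{for all }u,v\in T_n. \tag{2.2}$$

**Proposition 5.** *The following facts are known.*

1. *Every superreflexive space has some convexity type [18]. Hilbert spaces have $p=2$ and $K=1$. The spaces $\ell_q$ and $L_q=L_q[0,1]$, $1<q<\infty$, have $p=\max\{2,q\}$ [2].*
2. *If $X$ is not superreflexive, then all $T_n$ embed into $X$ with uniformly bounded distortion [5].*
3. *For $1<q<\infty$ and $n\ge2$, the tree $T_n$ embeds into $\ell_q$, and hence into $L_q$, with distortion at most $C_q(\ln n)^{1/\max\{2,q\}}$ [5,13].*
4. *There is an absolute constant $C_0\ge1$ such that $T_n$ embeds into Euclidean $\mathbb R^d$ with distortion at most $C_0\sqrt{\ln n}$ whenever $n\ge2$ and $d\ge C_0n$. This follows from item 3 and the Johnson–Lindenstrauss lemma [11].*

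We use Ekeland's principle [7] in the following form. Let $h$ be continuous and bounded below on a closed set $S$, let $y\in S$, and let $\alpha>0$. Then some $\bar y\in S$ satisfies
$$h(\bar y)+\alpha\|\bar y-y\|\le h(y),\qquad h(x)\ge h(\bar y)-\alpha\|x-\bar y\|\quad(x\in S). \tag{2.3}$$

We also use two inequalities of Hoeffding [9]. If $|\xi|\le t$, then
$$\ln\mathbb E\,e^{\beta\xi}\le\beta\,\mathbb E\xi+\beta^2t^2/2. \tag{2.4}$$
If $\xi_1,\dots,\xi_n$ are adapted to a filtration $(\mathcal F_k)$ and $|\xi_k|\le t$, then for $\sigma>0$,
$$\mathbb P\Big(\sum_{k=1}^n\big(\xi_k-\mathbb E[\xi_k\mid\mathcal F_{k-1}]\big)\ge\sigma nt\Big)\le e^{-\sigma^2n/2}. \tag{2.5}$$

## 3 Main Results

Throughout this section, $\Omega\subset X$ is nonempty and closed. We begin with two standard tools.

**Lemma 6.** *Let $h:\Omega\to\mathbb R$ be continuous, $y\in\Omega$, $b\ge0$ and $t,\eta>0$. Suppose that $h\ge h(y)-bt$ on $\Omega\cap B(y,t)$. Then $h$ is $\big(b+\eta,\ \eta t/(b+\eta)\big)$-stationary at some point of $\Omega\cap B(y,t)$.*

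**Proof.** Apply (2.3) on $\Omega\cap B(y,t)$ with $\alpha=b+\eta$. The first inequality gives $\|\bar y-y\|\le bt/(b+\eta)$. Hence $B(\bar y,\eta t/(b+\eta))\subset B(y,t)$, and the second inequality gives the claim. $\square$

The next lemma is the exponential weights argument; compare [8].

**Lemma 7.** *Let $h_1,\dots,h_m:\Omega\to\mathbb R$ be $1$-Lipschitz. Let $x_0\in\Omega$, $c\ge0$ and $s,\eta>0$, and suppose that*
$$\max_i\big(h_i(x)-h_i(x_0)\big)\ge-cs\quad\text{for all }x\in\Omega\cap B(x_0,s).$$
*Let $n\ge2\eta^{-2}\ln m$ be a positive integer and put $t=s/n$. Then there are a convex combination $h$ of the $h_i$ and a point $y\in\Omega\cap B(x_0,s-t)$ such that $h\ge h(y)-(c+\eta)t$ on $\Omega\cap B(y,t)$.*

**Proof.** We may assume that $h_i(x_0)=0$ for all $i$. Put $\beta=\eta/t$ and $\Phi=\beta^{-1}\ln\sum_i e^{\beta h_i}$. Suppose that the conclusion fails.

Given $x_k\in\Omega\cap B(x_0,kt)$ with $k<n$, let $h$ be the convex combination with weights proportional to $e^{\beta h_i(x_k)}$. There is $x_{k+1}\in\Omega\cap B(x_k,t)$ with $h(x_{k+1})-h(x_k)<-(c+\eta)t$. By (2.4),
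$$\Phi(x_{k+1})-\Phi(x_k)\le h(x_{k+1})-h(x_k)+\frac{\beta t^2}{2}<-\Big(c+\frac\eta2\Big)t.$$
Summing over $k$ gives
$$\max_i h_i(x_n)\le\Phi(x_n)<\frac{t\ln m}{\eta}-\Big(c+\frac\eta2\Big)s\le-cs,$$
a contradiction. $\square$

The radius in Lemma 7 tends to zero as $m$ grows. The following theorem allows us to keep $m$ bounded.

**Theorem 8 (common descent).** *Let $X$ have convexity type $p$ with constant $K$, and let $\mathcal H$ be a nonempty family of $1$-Lipschitz functions on $\Omega$. Fix $x_0\in\Omega$, $R>0$, $c\ge0$ and an integer $N\ge1$, and put $s=2^{-N}R$.*

*Suppose that for every $x\in\Omega\cap B(x_0,R-s)$ and every $F\subset\mathcal H$ with at most $N$ elements there is $y\in\Omega\cap B(x,s)$ such that*
$$h(y)\le h(x)-cs\quad\text{for all }h\in F. \tag{3.1}$$
*Then there is $y\in\Omega\cap B(x_0,R)$ such that*
$$h(y)\le h(x_0)-\big(c-16KN^{-1/p}\big)R\quad\text{for all }h\in\mathcal H. \tag{3.2}$$

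**Proof.** Subtracting constants, assume that $h(x_0)=0$ for all $h\in\mathcal H$. Then $\varphi=\sup_{h\in\mathcal H}h$ is finite and $1$-Lipschitz, and $\varphi(x_0)=0$. Condition (3.1) forces $c\le1$. Put
$$\beta=(8K)^{-p},\qquad \ell_j=2^js,\qquad \omega_j=\beta\Big(1+\frac j2\Big)\qquad(0\le j\le N).$$

At level $j$, define the *velocity* and the *excess* of a pair $x,y\in\Omega$ by
$$v=\frac{y-x}{\ell_j},\qquad a=\Big(\frac{\varphi(y)-\varphi(x)}{\ell_j}+c\Big)^+.$$
Call $y$ a *$(j,F)$-step from $x$* if
$$\|v\|\le1,\qquad h(y)\le h(x)-c\ell_j\ \ (h\in F),\qquad |v|^p+\omega_ja^p\le2. \tag{3.3}$$
We prove the following statement by induction on $j$.

> $(P_j)$ A $(j,F)$-step from $x$ exists whenever $x\in\Omega\cap B(x_0,R-\ell_j)$ and $F\subset\mathcal H$ has at most $N-j$ elements.

For $j=0$, take $y$ from (3.1). Then $|v|\le\|v\|\le1$ and $a\le2$, so $|v|^p+\beta a^p\le2$.

Assume $(P_j)$ for some $j<N$. Fix $x\in\Omega\cap B(x_0,R-2\ell_j)$ and a set $F$ with at most $N-j-1$ elements. Choose a $(j,F)$-step $y_1$ from $x$, with velocity $v_1$ and excess $a_1$. Since $y_1\in B(x_0,R-\ell_j)$, statement $(P_j)$ also applies at $y_1$.

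*Choice of the second step.* We claim that some $(j,F)$-step $y_2$ from $y_1$ has velocity $v_2$ and excess $a_2$ satisfying
$$\|v_2-v_1\|\ge a_2/4. \tag{3.4}$$
Let $A\le2$ be the supremum of the excesses of all $(j,F)$-steps from $y_1$. If $A=0$, any such step will do.

If $A>0$, choose a step $y'$ with excess greater than $A/2$. By the definition of $\varphi$, there is $h\in\mathcal H$ with
$$h(y')-\varphi(y_1)+c\ell_j>A\ell_j/2.$$
By $(P_j)$ there is a $(j,F\cup\{h\})$-step $y''$ from $y_1$. It is also a $(j,F)$-step, and
$$\|y'-y''\|\ge h(y')-h(y'')\ge h(y')-h(y_1)+c\ell_j>A\ell_j/2.$$
The velocities of $y'$ and $y''$ are therefore more than $A/2$ apart. One of them is at distance greater than $A/4$ from $v_1$. Both steps have excess at most $A$, so (3.4) follows.

*Joining the two steps.* We check that $y_2$ is a $(j+1,F)$-step from $x$. At level $j+1$ its velocity is $v=(v_1+v_2)/2$, and its excess satisfies $a\le(a_1+a_2)/2$. The first two conditions in (3.3) are immediate. By (2.1) and (3.4),
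$$|v|^p\le\frac{|v_1|^p+|v_2|^p}{2}-\beta a_2^p. \tag{3.5}$$

Write $\omega=\omega_j\ge\beta$. The convexity of $t\mapsto t^{p/2}$ and the Cauchy–Schwarz inequality give
$$a^p\le\Big(\frac{a_1^{p/2}+a_2^{p/2}}{2}\Big)^2
\le\frac14\Big(\frac1\omega+\frac1{\omega+2\beta}\Big)\big(\omega a_1^p+(\omega+2\beta)a_2^p\big).$$
Moreover,
$$\frac{\omega(\omega+2\beta)}{\omega+\beta}=\omega+\frac{\beta\omega}{\omega+\beta}\ge\omega+\frac\beta2=\omega_{j+1}.$$
Together these yield
$$\omega_{j+1}a^p\le\omega_j\,\frac{a_1^p+a_2^p}{2}+\beta a_2^p. \tag{3.6}$$
Adding (3.5) and (3.6), and using (3.3) for both steps, we get $|v|^p+\omega_{j+1}a^p\le2$. This proves $(P_{j+1})$.

Finally, apply $(P_N)$ with $x=x_0$ and $F=\emptyset$. The resulting point $y$ has excess
$$a\le(2/\omega_N)^{1/p}\le8K(4/N)^{1/p}\le16KN^{-1/p}.$$
Since $\varphi(y)\le(a-c)R$, this is (3.2). $\square$

We can now state the multiplier rule for an arbitrary family of scalar criteria.

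**Theorem 9.** *Let $X$ have convexity type $p$ with constant $K$, and let $\mathcal H$ be a nonempty family of $L$-Lipschitz functions on $\Omega$. Let $x_0\in\Omega$, $R>0$ and $\kappa\ge0$ satisfy*
$$\sup_{h\in\mathcal H}\big(h(x)-h(x_0)\big)\ge-\kappa R\quad\text{for all }x\in\Omega\cap B(x_0,R). \tag{3.7}$$
*For $0<\gamma\le L$, put $N=\lfloor(48KL/\gamma)^p\rfloor+1$. Then some convex combination of at most $N$ members of $\mathcal H$ is $(\kappa+\gamma,\ 4^{-N}R)$-stationary at some point of $\Omega\cap B(x_0,R)$.*

**Proof.** Dividing by $L$, assume that $L=1$. If $\kappa\ge1$, any member of $\mathcal H$ works at $x_0$. So let $\kappa<1$, and put
$$\eta=\gamma/3,\qquad c=\kappa+\eta,\qquad s=2^{-N}R.$$

Since $16KN^{-1/p}<\eta$, conclusion (3.2) would contradict (3.7). Hence the hypothesis of Theorem 8 fails. There are thus $x_1\in\Omega\cap B(x_0,R-s)$ and a nonempty set $F\subset\mathcal H$ with at most $N$ elements such that
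$$\max_{h\in F}\big(h(x)-h(x_1)\big)>-cs\quad\text{for all }x\in\Omega\cap B(x_1,s).$$

Apply Lemma 7 to $F$ at $x_1$, with $n=\lceil2\eta^{-2}\ln N\rceil$. Then apply Lemma 6 with $b=\kappa+2\eta$ and $t=s/n$. We obtain a convex combination of members of $F$ that is $(\kappa+\gamma,r)$-stationary at a point of $\Omega\cap B(x_0,R)$, where
$$r=\frac{\eta s}{n(\kappa+\gamma)}\ge\frac{\gamma}{6n}\,2^{-N}R.$$
Since $N\ge(48/\gamma)^2$, we have $n\le N^2$ and $6/\gamma\le N$. Therefore $6n/\gamma\le N^3\le2^N$, and $r\ge4^{-N}R$. $\square$

The next theorem is our main result.

**Theorem 10.** *Let $X$ have convexity type $p$ with constant $K$. Let $Z$ be a Banach space, $\Theta\subset Z$ a closed convex cone, and $\mathcal A$ a system of criteria. Let $f:\Omega\to Z$ be $L$-Lipschitz, and let $\bar x$ be $\varepsilon e$-optimal, where $\|e\|=1$. For $\lambda>0$ and $0<\gamma\le L$, put*
$$N=\big\lfloor(96KL/\gamma)^p\big\rfloor+1.$$
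*Then there are $\bar y\in\Omega$ with $\|\bar y-\bar x\|<\lambda$ and $z^*\in\Theta^+$ with $\|z^*\|=1$ such that:*

*(i) $z^*$ is a nonnegative combination of at most $N$ elements of $\mathcal A$;*

*(ii) $\langle z^*,f\rangle$ is $\big(\varepsilon/\lambda+\gamma,\ 5^{-N}G(\bar y)/L\big)$-stationary at $\bar y$;*

*(iii) $\langle z^*,f(\bar y)-f(\bar x)+\varepsilon e\rangle\ge(1-\gamma/L)\,G(\bar y)$.*

**Proof.** Put $\kappa=\varepsilon/\lambda$. Suppose first that $\kappa+\gamma\ge L$. Choose $a^*\in\mathcal A$ with $\langle a^*,w(\bar x)\rangle>(1-\gamma/L)G(\bar x)$. Then $\bar y=\bar x$ and $z^*=a^*/\|a^*\|$ satisfy (i)–(iii). From now on, assume that $\kappa+\gamma<L$.

The function $G$ is positive and $L$-Lipschitz. By (2.3) there is $x_0\in\Omega$ such that, with $g=G(x_0)>0$,
$$g+\kappa\|x_0-\bar x\|\le\varepsilon,\qquad G(x)\ge g-\kappa\|x-x_0\|\quad(x\in\Omega). \tag{3.8}$$
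Set
$$\delta=\frac{\gamma}{6L},\qquad R=\frac{\delta g}{L},\qquad
\mathcal A_0=\{a^*\in\mathcal A\mid\langle a^*,w(x_0)\rangle\ge(1-3\delta)g\}.$$

Let $x\in\Omega\cap B(x_0,R)$. Then $|G(x)-g|\le\delta g$, while $\langle a^*,w(x)\rangle\le(1-2\delta)g$ for all $a^*\in\mathcal A\setminus\mathcal A_0$. Hence $G(x)=\sup_{a^*\in\mathcal A_0}\langle a^*,w(x)\rangle$. Using $\langle a^*,w(x_0)\rangle\le g$ and (3.8), we obtain
$$\sup_{a^*\in\mathcal A_0}\langle a^*,f(x)-f(x_0)\rangle\ge G(x)-g\ge-\kappa R.$$

Apply Theorem 9, with $\gamma/2$ in place of $\gamma$, to the functions $\langle a^*,f\rangle$ with $a^*\in\mathcal A_0$. It gives a convex combination $u^*$ of at most $N$ elements of $\mathcal A_0$ and a point $\bar y\in\Omega\cap B(x_0,R)$. The function $\langle u^*,f\rangle$ is $(\kappa+\gamma/2,\ 4^{-N}R)$-stationary at $\bar y$. Since $R<g/\kappa$, (3.8) gives $\|\bar y-\bar x\|<\lambda$.

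Because $u^*\in\Theta^+$,
$$(1-3\delta)g\le\langle u^*,w(x_0)\rangle\le\|u^*\|\operatorname{dist}(w(x_0);-\Theta)=\|u^*\|\,g.$$
Thus $1-3\delta\le\|u^*\|\le1$, and $z^*=u^*/\|u^*\|$ satisfies (i).

Next, $3\delta(\kappa+\gamma)\le\gamma/2$, so $(\kappa+\gamma/2)/(1-3\delta)\le\kappa+\gamma$. Also $G(\bar y)\le(1+\delta)g$ and $(5/4)^N\ge1+N/4\ge1+1/\delta$. Therefore
$$4^{-N}R\ge4^{-N}\frac{\delta}{1+\delta}\cdot\frac{G(\bar y)}{L}\ge5^{-N}\frac{G(\bar y)}{L},$$
which proves (ii). Finally,
$$\langle z^*,w(\bar y)\rangle\ge\langle u^*,w(\bar y)\rangle\ge(1-4\delta)g\ge(1-5\delta)G(\bar y),$$
which proves (iii). $\square$

Note that the factor $G(\bar y)$ cannot be replaced by a positive quantity depending only on $\varepsilon$, $\lambda$, $\gamma$ and $L$. Take the Euclidean plane $X=Z=\mathbb R^2$, with $\Theta=\mathbb R_+\times\{0\}$, $e=(1,0)$, $f(x)=x$ and
$$\Omega=\{0\}\cup\{x\mid|x_2|\ge\eta\}.$$
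The origin is $\varepsilon e$-optimal. Given $\bar y\in\Omega$ and a unit vector $z^*$, choose $x\in\Omega$ within distance $\eta$ of $\bar y-3\eta z^*$. Then $\|x-\bar y\|\le4\eta$ and $\langle z^*,x-\bar y\rangle\le-2\eta$. So $(\alpha,4\eta)$-stationarity is impossible for $\alpha<1/2$, however small $\eta>0$ is.

For convex cones and superreflexive $X$, we recover (1.2) without the Asplund assumption on $Z$ and without strict Lipschitz continuity.

**Corollary 11.** *In Theorem 10, suppose that $f$ is $L$-Lipschitz on all of $X$. Then the same $\bar y$ and $z^*$ satisfy*
$$0\in\partial\langle z^*,f\rangle(\bar y)+N(\bar y;\Omega)+\Big(\frac\varepsilon\lambda+\gamma\Big)\mathbb B^*.$$

**Proof.** By (ii), $\bar y$ is a local minimizer of $\langle z^*,f\rangle+(\varepsilon/\lambda+\gamma)\|\cdot-\bar y\|$ over $\Omega$. By (2.1), $|\cdot|$ is an equivalent uniformly convex norm, so $X$ is reflexive and hence Asplund. The subdifferential sum rule [14, Theorem 3.36] gives the inclusion. $\square$

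Theorem 9 also gives a Fritz John rule in which the number of constraints used is independent of the dimension and of the index set.

**Corollary 12.** *Let $X$, $L$, $\gamma$ and $N$ be as in Theorem 9. Let $f_0$ and $g_i$, $i\in I$, be $L$-Lipschitz on $\Omega$, where $I$ is arbitrary. Suppose that $\bar x$ minimizes $f_0$ over*
$$\{x\in\Omega\cap B(\bar x,R)\mid g_i(x)\le0\text{ for all }i\in I\}.$$
*Then some convex combination of at most $N$ functions from $\{f_0\}\cup\{g_i\mid g_i(\bar x)\ge-LR\}$ is $(\gamma,4^{-N}R)$-stationary at a point of $\Omega\cap B(\bar x,R)$.*

**Proof.** Let $x\in\Omega\cap B(\bar x,R)$. If $x$ is feasible, then $f_0(x)\ge f_0(\bar x)$. Otherwise some $i$ satisfies $g_i(x)>0\ge g_i(\bar x)\ge-LR$. Thus (3.7) holds with $x_0=\bar x$ and $\kappa=0$. $\square$

## 4 Refined Bounds and Sharpness

The radius can be improved when the number of criteria or the dimension is small.

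**Theorem 13.** *Let $\Omega$ be a closed subset of any Banach space $X$. Let $\mathcal H$ be a nonempty family of $1$-Lipschitz functions on $\Omega$ satisfying (3.7), and let $0<\gamma\le1$. Then some convex combination of members of $\mathcal H$ is $(\kappa+\gamma,\rho R)$-stationary at a point of $\Omega\cap B(x_0,R)$, where one can take:*

*(a) $\rho=\gamma^3/(40\ln m)$ if $\mathcal H$ has at most $m$ elements and $m\ge2$;*

*(b) $\rho=\gamma^3/\big(1300\,d\ln(18/\gamma)\big)$ if $1\le d=\dim X<\infty$.*

**Proof.** As before, we may assume that $\kappa<1$.

For (a), apply Lemmas 7 and 6 with $s=R$, $c=\kappa$, $\eta=\gamma/2$ and $n=\lfloor8\gamma^{-2}\ln m\rfloor+1$. The radius obtained is at least $\gamma R/(4n)$, and $n\le10\gamma^{-2}\ln m$.

For (b), put
$$\sigma=\gamma/6,\qquad b=\kappa+5\sigma,\qquad n=\lfloor2d\sigma^{-2}\ln(3/\sigma)\rfloor+1,\qquad t=R/n.$$
It suffices to find $h\in\operatorname{co}\mathcal H$ and $y\in\Omega\cap B(x_0,R-t)$ with $h\ge h(y)-bt$ on $Q_y=\Omega\cap B(y,t)$. Indeed, Lemma 6 with $\eta=\sigma$ then gives a radius of at least $\sigma R/(2n)\ge\rho R$.

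Suppose that no such pair exists, and fix $y\in\Omega\cap B(x_0,R-t)$. In the space $C(Q_y)$, the convex set $\{h-h(y)\mid h\in\operatorname{co}\mathcal H\}$ misses the convex set $\{\psi\mid\psi\ge-bt\}$, which has interior points. Separation gives a probability measure on the compact set $Q_y$ under which every $h-h(y)$, $h\in\mathcal H$, has mean at most $-bt$. Move its mass to a finite $\sigma t$-net of $Q_y$. This gives a finitely supported probability measure $\nu_y$ with
$$\int\big(h-h(y)\big)\,d\nu_y\le-(b-\sigma)t\quad\text{for all }h\in\mathcal H. \tag{4.1}$$

Let $Y_0=x_0,Y_1,\dots,Y_n$ be the Markov chain with transition laws $\nu_y$. The ball $B(x_0,R)$ can be covered by at most $(3/\sigma)^d$ balls of radius $\sigma R$. One of them, say $D$, contains $Y_n$ with probability at least $(\sigma/3)^d$. Fix a possible value $x\in D$ of $Y_n$.

For each $h\in\mathcal H$, inequalities (4.1) and (2.5) give
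$$\mathbb P\big(h(Y_n)-h(x_0)\ge-(b-2\sigma)R\big)\le e^{-\sigma^2n/2}<(\sigma/3)^d.$$
Hence some point $y\in D\cap\Omega$ satisfies $h(y)-h(x_0)<-(b-2\sigma)R$. Since $\|x-y\|\le2\sigma R$, it follows that
$$h(x)-h(x_0)<-(\kappa+\sigma)R.$$
The point $x\in\Omega\cap B(x_0,R)$ does not depend on $h$, so this contradicts (3.7). $\square$

For sharpness it is enough to consider unconstrained problems with finitely many objectives. Recall that $0$ is a *Pareto solution* for $f_1,\dots,f_m:X\to\mathbb R$ if no point is at least as good as $0$ in all objectives and strictly better in one. In that case (3.7) holds with $x_0=0$ and $\kappa=0$.

For $0<\gamma\le1$, let $\rho_X(\gamma,m)$ be the supremum of all $r\in[0,1]$ with the following property: whenever $0$ is a Pareto solution for $m$ objectives that are $1$-Lipschitz on $X$, some convex combination of them is $(\gamma,r)$-stationary at a point of $B(0,1)$. This quantity is nonincreasing in $m$. Put
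$$\rho_X(\gamma)=\inf_m\rho_X(\gamma,m).$$

**Lemma 14.** *Let $n\ge8$, and suppose that $T_n$ embeds into $X$ with distortion at most $\Delta$. If $0<\gamma<1/(6\Delta)$, then*
$$\rho_X(\gamma,2^n)\le\frac{16\Delta}{n}\le\frac{3}{\gamma n}.$$

**Proof.** Take $J$ as in (2.2) with $Jo=0$, and let $S=J(T_n)$. For each of the $2^n$ leaves $b$, the formula $h_b(Ju)=n-d_T(u,b)$ defines a $1$-Lipschitz function on $S$. Extend it to a $1$-Lipschitz function on $X$, and put
$$f_b=\tfrac13\big(h_b+2\operatorname{dist}(\cdot\,;S)\big).$$
These functions are $1$-Lipschitz and vanish at $0$.

Let $x\ne0$, let $Ju$ be a nearest point of $S$ to $x$, and let $b$ be a leaf descending from $u$. Then
$$3f_b(x)\ge d_T(o,u)+\operatorname{dist}(x;S)>0.$$
Hence $0$ is a Pareto solution.

Now let $f_\mu=\sum_b\mu_bf_b$ be any convex combination, and let $\|y\|\le n/4$. We show that $f_\mu$ is not $(\gamma,4\Delta)$-stationary at $y$.

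If $y\notin S$, then $f_\mu$ decreases at rate at least $1/3>\gamma$ along the segment from $y$ to a nearest point of $S$.

If $y=Ju$, then $u$ has depth at most $n/4$. Walk four steps away from the root, starting at $u$ and choosing each child with probability $1/2$. Let $v$ be the endpoint. For any leaf $b$, the expected number of steps taken toward $b$ is at most $\sum_{k\ge1}2^{-k}=1$. Therefore
$$\mathbb E\big[d_T(v,b)-d_T(u,b)\big]\ge2.$$
Averaging over $b$ with weights $\mu_b$, we find an outcome $v$ with $f_\mu(Jv)\le f_\mu(y)-2/3$. Since $\|Jv-y\|\le4\Delta$ and $4\Delta\gamma<2/3$, stationarity fails.

Replacing each $f_b(x)$ by $(4/n)f_b(nx/4)$ completes the proof. $\square$

**Theorem 15.**

*(a) A Banach space $X$ satisfies $\rho_X(\gamma)>0$ for all $\gamma\in(0,1]$ if and only if it is superreflexive.*

*(b) Let $X=\ell_q$ or $L_q$ with $1<q<\infty$, and let $p=\max\{2,q\}$. There are $c,C>0$, depending only on $q$, such that for all sufficiently small $\gamma$,*
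$$\exp(-C\gamma^{-p})\le\rho_X(\gamma)\le\exp(-c\gamma^{-p}).$$

*(c) Let $X$ be Euclidean $\mathbb R^d$, and put $M_a=\min\{\ln m,\ d,\ \exp(a\gamma^{-2})\}$. There are absolute constants $c,C>0$ such that for all $d\ge1$, $m\ge2$ and $0<\gamma\le1$,*
$$c\,\gamma\,M_c\le\frac1{\rho_X(\gamma,m)}\le C\gamma^{-4}M_C.$$

**Proof.** (a) If $X$ is superreflexive, apply Proposition 5(1) and Theorem 9. Otherwise, Proposition 5(2) provides one distortion bound $\Delta$ valid for all $n$. Lemma 14 then gives $\rho_X(\gamma)=0$ for $\gamma<1/(6\Delta)$.

(b) The first inequality follows from Theorem 9. For the second, take
$$n=\big\lfloor\exp\big((7C_q\gamma)^{-p}\big)\big\rfloor.$$
For small $\gamma$ we have $n\ge8$, and Proposition 5(3) gives an embedding with distortion at most $1/(7\gamma)$. By Lemma 14, $\rho_X(\gamma)\le3/(\gamma n)$, which has the stated form for small $\gamma$.

(c) The second inequality follows from Theorems 9 and 13. For the first, put $a=1/(37C_0^2)$ and $n=\lfloor M_a/C_0\rfloor$.

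If $n\ge8$, then $2^n\le m$, $C_0n\le d$ and $6\gamma C_0\sqrt{\ln n}<1$. Proposition 5(4) and Lemma 14 give
$$\frac1{\rho_X(\gamma,m)}\ge\frac{\gamma n}{3}\ge\frac{\gamma M_a}{6C_0}.$$
If $n<8$, then $1/\rho_X(\gamma,m)\ge1\ge\gamma M_a/(8C_0)$. In both cases $c=\min\{a,1/(8C_0)\}$ works. $\square$

The number of criteria is also of optimal order. This follows from the usual simplex example for the approximate Carathéodory theorem.

**Proposition 16.** *Let $X$ and $p$ be as in Theorem 15(b), and let $N$ be a positive integer with $N<(8\gamma)^{-p}$. There are finitely many linear objectives of norm at most one for which $0$ is a Pareto solution, but no convex combination of at most $N$ of them is $(\gamma,r)$-stationary at any point for any $r>0$.*

**Proof.** Let $p'=p/(p-1)$ and $m\ge2^pN$. There are $u_1^*,\dots,u_m^*\in X^*$ such that
$$\tfrac12\|a\|_{p'}\le\Big\|\sum_i a_iu_i^*\Big\|\le\|a\|_{p'}\quad\text{for all }a\in\mathbb R^m.$$
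For $q\ge2$, take disjointly supported unit vectors. For $q<2$, use Dvoretzky's theorem.

Put $f_i=\frac12\big(u_i^*-\frac1m\sum_ju_j^*\big)$. These objectives have norm at most one and sum to zero, so $0$ is a Pareto solution. If a probability vector $\mu$ has at most $N$ nonzero entries, then
$$\Big\|\sum_i\mu_if_i\Big\|\ge\tfrac14\big(N^{-1/p}-m^{-1/p}\big)\ge\tfrac18N^{-1/p}>\gamma.\qquad\square$$

Finally, these lower bounds apply to Theorem 10 itself, already for the Asplund space $Z=c_0$ with its nonsolid natural cone and the coordinate functionals as criteria. Let $0$ be a Pareto solution for $1$-Lipschitz objectives $f_1,\dots,f_m$, and take
$$f=(f_1,\dots,f_m,0,0,\dots),\qquad e=(\underbrace{1,\dots,1}_{m},0,0,\dots),\qquad \lambda=L=1,\qquad\varepsilon=\gamma\le\tfrac13.$$
Then $0$ is $\varepsilon e$-optimal, and $G\ge\gamma$ everywhere. Condition (iii) forces the first $m$ coordinates of $z^*$ to have sum at least $1-\gamma$. After normalizing these coordinates, condition (ii) gives a convex combination of the $f_i$ with residual at most $3\gamma$.

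Consequently, any factor $\tau\le1$ that can replace $5^{-N}$ in Theorem 10 satisfies $\tau\le\rho_X(3\gamma)/\gamma$. Thus superreflexivity is necessary for a uniform radius. In $\ell_q$ and $L_q$, $1<q<\infty$, the exponent $p=\max\{2,q\}$ cannot be lowered in either the radius or the number of criteria.
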